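# Enhanced Fritz John Stationarity for Mathematical Programs with Vanishing Constraints: A Sharp Threshold and an Undecidability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fritz John conditions for a mathematical program with vanishing constraints (MPVC) have an enhanced form, which leads to the constraint qualification called MPVC-generalized quasinormality. We study how far these results can be sharpened, for continuously differentiable data, by closed restrictions on the signs of the biactive multipliers. With one or two biactive constraints, every such restriction that is valid in the ordinary conditions is also valid in the enhanced ones. With three or more this is false, and a program with quadratic constraints shows it. When the number of biactive constraints is part of the input, no algorithm can decide whether a valid restriction can be enhanced. Nor can one decide whether the corresponding weakening of quasinormality is still a constraint qualification.

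## 1 Introduction

A *mathematical program with vanishing constraints* has the form

$$
\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0\quad(i=1,\dots,q).\tag{1}
$$

Throughout, all functions are continuously differentiable on $\mathbb R^n$. The class was introduced by Achtziger and Kanzow [1], and its M-stationarity conditions are due to Hoheisel and Kanzow [11]. The difficulty lies in the *biactive* constraints, for which $G_i$ and $H_i$ both vanish at the solution.

The *enhanced* Fritz John conditions of Hestenes [10] and of Bertsekas and Ozdaglar [6] supplement the multipliers with a sequence of better points. These points violate every constraint whose multiplier is nonzero. Kanzow and Schwartz [12] extended the conditions to equilibrium constraints. Khare and Nath [13] proved the ordinary and the enhanced M-type conditions for MPVC, and deduced that MPVC-generalized quasinormality is a constraint qualification. They also stated both conditions with the signs of strong stationarity. That restriction is too strong (Remark 2.1), which raises the question of which sign restrictions are true.

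Conditions sharper than M-stationarity were obtained by Benko and Gfrerer [5] and by Harder [9]. Quasinormality was weakened in a different way, by restricting directions, in [3, 4]. Andreani, Schuverdt and Secchin [2] showed that every KKT point of a smooth nonlinear program satisfies the usual enhanced KKT conditions. This work may suggest that the enhancement can always be added to a true multiplier rule. We show that it cannot.

Call a closed sign restriction of the M-type conditions a *sign rule*. We prove the following.

- With one or two biactive constraints, every sign rule valid in the ordinary form is valid in the enhanced form (Theorem 5.1). For each larger number there is an explicit rule for which this fails (Theorems 3.1 and 4.1).
- From a cycle in a finite simplicial complex we construct a sign rule that is always valid in the ordinary form. Its enhanced form holds if and only if the cycle is not contractible. The same criterion decides whether quasinormality, tested only on the multipliers that obey the rule, is a constraint qualification (Theorem 5.2). Both questions are therefore undecidable (Corollary 5.1).

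Franek and Krčál [8] used topological extension problems to show that robust solvability of a given system of equations is undecidable. Here the input is only a finite list of sign patterns, and the undecidable question is whether an optimality theorem holds for all programs. To our knowledge, neither the separation nor the undecidability has appeared before.

Section 2 contains the definitions. Section 3 proves two families of Fritz John type conditions, and Section 4 constructs the counterexamples to their enhanced forms. Section 5 proves the matching positive results and the undecidability theorem. Section 6 contains concluding remarks.

## 2 Preliminaries

Let $x^*$ be feasible for (1). Near $x^*$, a vanishing constraint that is not biactive is either redundant or equivalent to one of $G_i\le0$, $H_i=0$, $H_i\ge0$. The multiplier conditions of [13] treat it in exactly this way. We absorb these constraints into $g$ and $h$ and drop the inactive inequalities. Thus $g(x^*)=0$, $G(x^*)=H(x^*)=0$, and **$q$ is the number of biactive constraints**.

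We write $u$ and $y$ for the multipliers $\eta^G$ and $\eta^H$ of [13], and put

$$
M_q=\{(u,y)\in\mathbb R^{2q}: u\ge0,\ u_iy_i=0\ \ \forall i\},\qquad
\mathcal L=\lambda\cdot g+\mu\cdot h+u\cdot G-y\cdot H .
$$

**Definition 2.1.** A *Fritz John multiplier* at $x^*$ is a nonzero vector $(\alpha,\lambda,\mu,u,y)$ with $\alpha\ge0$, $\lambda\ge0$, $(u,y)\in M_q$ and
$$\alpha\nabla f(x^*)+\nabla\mathcal L(x^*)=0 .$$
The point $x^*$ is *M-stationary* if it has such a multiplier with $\alpha>0$. A multiplier is *enhanced* if $(\lambda,\mu,u,y)=0$, or if there is a sequence $x^k\to x^*$ with $f(x^k)<f(x^*)$ such that

$$
\text{each term }\lambda_ig_i,\ \mu_jh_j,\ u_iG_i,\ -y_iH_i\text{ with nonzero coefficient is positive at every }x^k.\tag{2}
$$

**Definition 2.2.** A *sign class* consists of all vectors with a given pattern of positive, negative and zero coordinates. A *sign rule* is a closed set $K\subset M_q$ that is a union of sign classes. A multiplier *lies in* $K$ if $(u,y)\in K$.

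The rule $K$ is *valid* if every local minimizer of every MPVC with $q$ biactive constraints has a Fritz John multiplier in $K$. It is *enhanceable* if this multiplier can always be chosen enhanced.

**Definition 2.3.** The point $x^*$ is *$K$-quasinormal* if no Fritz John multiplier in $K$ with $\alpha=0$ admits a sequence $x^k\to x^*$ satisfying (2). It is *$K$-pseudonormal* if no such multiplier admits a sequence $x^k\to x^*$ with $\mathcal L(x^k)>0$.

For $K=M_q$ these are the MPVC-generalized quasinormality and pseudonormality of [13]. A smaller $K$ gives a weaker condition. We call a condition a *constraint qualification* (CQ) if every local minimizer satisfying it is M-stationary. The definitions give

$$
K\text{ is enhanceable}\ \Rightarrow\ K\text{-quasinormality is a CQ}\ \Rightarrow\ K\text{-pseudonormality is a CQ}.\tag{3}
$$

**Remark 2.1.** The rule $M_q$ is enhanceable by [13, Theorem 4.1]. The strong stationarity rule $u=0$, $y\ge0$, stated in Theorems 3.2 and 4.2 of the arXiv version of [13], is not even valid. In the variables $(s,G,H)$, minimize $-s$ subject to $s\le H$, $s\le G$, $H\ge0$, $GH\le0$. The origin is a minimizer. Its multipliers satisfy $\alpha=\lambda_1+\lambda_2$, $y=-\lambda_1$, $u=\lambda_2$, so $u=0$ and $y\ge0$ force all of them to vanish. Examples of this kind are standard.

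## 3 Fritz John Type Sign Rules

The multiplier $m^J$ below has components $(u^J,y^J)$. We omit braces in superscripts.

**Lemma 3.1.** *Let $x^*$ be a local minimizer. Let $I$ be a set of indices such that every Fritz John multiplier with $u=0$ has $y_i<0$ for all $i\in I$. Then there are Fritz John multipliers $m^\emptyset$ with $u^\emptyset=0$ and $m^i$ with $\operatorname{supp}u^i=\{i\}$, for $i\in I$. If $i,j\in I$ and $y^i_j,\,y^j_i>0$, then*

$$
m^{ij}=m^\emptyset+\frac{|y^\emptyset_j|}{y^i_j}\,m^i+\frac{|y^\emptyset_i|}{y^j_i}\,m^j\tag{4}
$$

*is a Fritz John multiplier with $\operatorname{supp}u^{ij}=\{i,j\}$.*

*Proof.* Replace the vanishing constraints by $H=0$. This shrinks the feasible set, and the classical Fritz John theorem [14] gives $m^\emptyset$.

Next replace them by $G_i\le0$, $H_i\ge0$ and $H_l=0$ for $l\ne i$. The same theorem gives a nonzero vector with $u_i\ge0$, $y_i\ge0$ and $u_l=0$ for $l\neq i$. By hypothesis $u_i\ne0$. Adding a nonnegative multiple of $m^\emptyset$ makes $y_i=0$ and gives $m^i$.

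The coefficients in (4) make $y^{ij}_i=y^{ij}_j=0$. ∎

**Definition 3.1.** For $q\ge3$, the *parity rule* $\Pi_q$ consists of the $(u,y)\in M_q$ such that $r=|\operatorname{supp}u|\le2$ and $(-1)^ry_l\ge0$ for some $l\notin\operatorname{supp}u$.

This set is closed: if the support of $u$ shrinks in a limit, an index with $u_l=y_l=0$ appears.

**Theorem 3.1 (A Fritz John type parity condition).** *The rule $\Pi_q$ is valid for every $q\ge3$.*

*Proof.* Suppose a local minimizer has no multiplier in $\Pi_q$. Then Lemma 3.1 applies to all indices. Moreover $y^i_l>0$ for $l\ne i$, and $y^{ij}_l<0$ for $l\ne i,j$.

By (4), $y^{12}_3<0$ gives $y^1_3/|y^\emptyset_3|<y^1_2/|y^\emptyset_2|$. Likewise $y^{13}_2<0$ gives the reverse inequality, a contradiction. ∎

The second family of rules encodes a topological problem. Let $L$ be a finite simplicial complex with vertex set $E$. Let $\Gamma$ be an embedded cycle of edges, divided into three arcs $L_1,L_2,L_3$ with vertex sets $E_1,E_2,E_3$. Any two arcs share exactly one endpoint, and $E_1\cap E_2\cap E_3=\emptyset$. We assume that each arc is *full*, meaning that it contains every simplex of $L$ whose vertices lie in it. Put

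$$
T=\{0,1,2,3\},\qquad \mathcal J=\{J\subset T:\{1,2,3\}\not\subset J\},\qquad \mathcal F=\{F\in\mathcal J:0\in F,\ |F|\ge2\}.
$$

For each of the six sets $F\in\mathcal F$, let $E_F=\bigcap_{i\in F\setminus\{0\}}E_i$ and introduce a new index $\hat F$. The biactive constraints are indexed by the disjoint union of $T$, $E$ and these six indices, so $q=|E|+10$.

Let $\Omega\subset\mathbb R^q$ be the open cone of vectors $y$ such that:

- $y_l<0$ for all $l\in T$;
- $y_e>0$ for some $e\in E$, and $\{e\in E:y_e\ge0\}$ is a simplex of $L$;
- for each $F\in\mathcal F$, either $y_{\hat F}>0$, or $y_e<0$ for all $e\in E\setminus E_F$.

**Definition 3.2.** Let $(u,y)\in M_q$ with $J=\operatorname{supp}u\in\mathcal J$. We call $(u,y)$ *exceptional* if $J=\emptyset$ and $y\in\Omega$, or if $J\ne\emptyset$ and

$$
y_l>0\ \ (l\in T\setminus J),\qquad y_{\hat F}>0\ \ (F\in\mathcal F,\ F\supsetneq J),\qquad y_{\hat J}<0\ \text{ if }J\in\mathcal F .
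$$

The rule $K_L$ consists of the $(u,y)\in M_q$ that have $\operatorname{supp}u\in\mathcal J$ and are not exceptional.

An exceptional vector has $y_l\ne0$ on $T\setminus J$. Hence a nearby vector of $M_q$ either has $\operatorname{supp}u\notin\mathcal J$ or is again exceptional. The condition $\operatorname{supp}u\notin\mathcal J$ is also open. So $K_L$ is closed, and it is a sign rule.

**Theorem 3.2.** *The rule $K_L$ is valid for every $L$ and $\Gamma$ as above.*

*Proof.* Otherwise, at some local minimizer, every multiplier with $\operatorname{supp}u\in\mathcal J$ is exceptional. Apply Lemma 3.1 with $I=T$.

For $F=\{0,i\}$ we have $y^{0i}_{\hat F}<0$, while $y^0_{\hat F}$ and $y^i_{\hat F}$ are positive. By (4), $y^\emptyset_{\hat F}<0$. Since $y^\emptyset\in\Omega$, we get $y^\emptyset_e<0$ for all $e\in E\setminus E_i$. Taking $i=1,2,3$ gives $y^\emptyset_e<0$ for all $e\in E$, which contradicts $y^\emptyset\in\Omega$. ∎

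## 4 Failure of Enhanced Stationarity

The proofs above add multipliers together. The sum need not be enhanced, because its summands may be violated along different sequences. The next lemma turns this into a construction.

Let $K\subset M_q$ be a sign rule. Let $J_1,\dots,J_N$ be sets of indices such that, for each $(u,y)\in K$, some $J_j$ contains $\operatorname{supp}u$. Choose vectors $P^1,\dots,P^q\in\mathbb R^q_+$. For $a$ in a finite set $A$, choose vectors $Y^a\in\mathbb R^q$ and homogeneous polynomials $\varphi_a$ on $\mathbb R^N$ of a common even degree $d\ge2$. For $\theta\in\mathbb R_+^A$ and $u\in\mathbb R^q_+$, write

$$
y(\theta,u)=\sum_a\theta_aY^a+\sum_iu_iP^i .
$$

Consider the following MPVC in the variables $(s,w,G,H)\in\mathbb R\times\mathbb R^N\times\mathbb R^q\times\mathbb R^q$:

$$
\begin{aligned}
\min\ -s\quad\text{s.t.}\quad & s^2-\textstyle\sum_jw_j\le0,\qquad -w\le0,\\
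&Y^a\cdot H+\varphi_a(w)\le0 &&(a\in A),\\
&P^i\cdot H-G_i+\|w\|^d+\textstyle\sum_{j:\,i\notin J_j}(w_j-Cw_j^d)\le0&&(i=1,\dots,q),\\
&H_i\ge0,\qquad G_iH_i\le0&&(i=1,\dots,q).
\end{aligned}\tag{5}
$$

**Lemma 4.1.** *Assume the following.*

*(a) $\max_a\varphi_a(w)>0$ for every nonzero $w\ge0$.*

*(b) Let $(\theta,u)\neq0$ with $(u,y(\theta,u))\in K$. Let $w$ be a unit vector with $w_j=0$ whenever $\operatorname{supp}u\not\subset J_j$. Then $\sum_a\theta_a\varphi_a(w)+\sum_iu_i<0$.*

*Then, for large $C$, the origin is a $K$-pseudonormal local minimizer of (5) that is not M-stationary.*

*Proof.* Take a feasible point with $Cw_j^{d-1}\le1$ for all $j$, and suppose $w\ne0$. By (a), $H\ne0$. So $H_i>0$ and $G_i\le0$ for some $i$. The $i$th constraint in the third line of (5) then has value at least $\|w\|^d>0$, which is impossible. Hence $w=0$ and $s=0$, so the origin is a local minimizer.

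The $s$-component of the multiplier equation gives $\alpha=0$. Thus the origin is not M-stationary.

Now take a multiplier in $K$. Let $\lambda_0$ and $\beta_j$ be its entries for the first line of (5), and $\theta_a$ its entries for the second. The $G$-components show that its entries for the third line are the $u_i$. The $H$- and $w$-components give

$$
y=y(\theta,u),\qquad \lambda_0+\beta_j=\sum_{i\notin J_j}u_i\quad(j=1,\dots,N).
$$

The last sum vanishes for some $j$, so $\lambda_0=0$. All linear terms of $\mathcal L$ cancel, and we are left with

$$
\mathcal L=\sum_a\theta_a\varphi_a(w)+\|w\|^d\sum_iu_i-C\sum_jw_j^d\sum_{i\notin J_j}u_i .
$$

This expression is linear in $(\theta,u)$, which ranges over a finite union of polyhedral cones. It therefore suffices to make it nonpositive for finitely many generators.

Fix a generator and let $\|w\|=1$. The factor multiplying $-C$ is nonnegative. Where it vanishes, the remaining terms have a negative sum by (b). By compactness, $\mathcal L\le0$ on the sphere for large $C$. By homogeneity, $\mathcal L\le0$ everywhere, which proves $K$-pseudonormality. ∎

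**Theorem 4.1 (The parity condition cannot be enhanced).** *For every $q\ge3$ there is an MPVC with linear $f,G,H$ and quadratic $g$ having a $\Pi_q$-pseudonormal local minimizer that is not M-stationary. In particular, $\Pi_q$ is not enhanceable.*

*Proof.* Let the sets $J_j$ be the two-element subsets $p$ of $\{1,\dots,q\}$, and use these pairs to index both $w$ and $A$. Write $\mathbf 1$ for the all-ones vector and $\mathbf 1_p$ for an indicator vector. Put

$$
P^i=\mathbf 1-\mathbf 1_{\{i\}},\qquad Y^p=-3\cdot\mathbf 1+2\cdot\mathbf 1_p,\qquad
\varphi_p(w)=\|w\|^2+43\Big(w_p\sum_{p'}w_{p'}-\|w\|^2\Big).
$$

If $w\ge0$ and $w_p$ is its largest coordinate, then $\varphi_p(w)\ge\|w\|^2$. This proves (a).

For (b), let $\Theta=\sum_p\theta_p$ and $\Theta_l=\sum_{p\ni l}\theta_p$. Then

$$
y_l=\sum_{i\ne l}u_i-3\Theta+2\Theta_l .
$$

If $u=0$, every $y_l$ is negative. If $\operatorname{supp}u=\{i\}$, then $y_i=0$ forces $\Theta=0$, so $y_l>0$ for all $l\ne i$. Neither case lies in $\Pi_q$.

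So $\operatorname{supp}u=p=\{i,j\}$. From $y_i=y_j=0$ we obtain $u_j=3\Theta-2\Theta_i$ and $u_i=3\Theta-2\Theta_j$. In particular $\Theta>0$ and $u_i+u_j\le6\Theta$. Put $b=\Theta-\theta_p$. For some $l\notin p$,

$$
0\le y_l=3\Theta-2\Theta_i-2\Theta_j+2\Theta_l\le3\Theta-4\theta_p+2b=6b-\Theta .
$$

The unit vector $w$ in (b) has only the coordinate $w_p$ nonzero. There $\varphi_p=1$, and $\varphi_{p'}=1-43$ for $p'\ne p$. The sum in (b) is therefore at most $7\Theta-43b\le-b<0$.

Lemma 4.1 and (3) complete the proof. ∎

**Theorem 4.2.** *If $\Gamma$ is contractible in $L$, then some MPVC with polynomial data has a $K_L$-pseudonormal local minimizer that is not M-stationary.*

*Proof.* Let $\Sigma=\{z\in\mathbb R^3_+:z_1+z_2+z_3=1\}$. By hypothesis there is a continuous map $\xi:\Sigma\to L$ that sends the side $z_i=0$ into $L_i$. Write $\xi_e(z)$ for the barycentric coordinates of $\xi(z)$. Define $Y(z)\in\mathbb R^q$ by

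$$
Y_l=-1\ \ (l\in T),\qquad Y_e=2|E|\,\xi_e-1\ \ (e\in E),\qquad Y_{\hat F}=4|E|\sum_{e\in E\setminus E_F}\xi_e-1 .
$$

Some $Y_e$ is positive, and $Y_e\ge0$ implies $\xi_e>0$. If $Y_{\hat F}\le0$, then $Y_e\le-1/2$ for all $e\in E\setminus E_F$. Hence $Y(z)\in\Omega$. Also $Y_{\hat F}(z)\ge-1$, with equality when $z_i=0$ for all $i\in F\setminus\{0\}$.

By compactness, choose $\delta>0$ with the following property. Any convex combination of values $Y(z')$ with $\|z'-z\|\le\delta$ lies in $\Omega$ and differs from $Y(z)$ by at most $1/20$ in each coordinate. Choose finitely many points $z^a$ whose closed $\delta$-balls cover $\Sigma$, and put $Y^a=Y(z^a)$.

Take $J_j=T\setminus\{j\}$ for $j=1,2,3$. For $i\notin T$ put $P^i=0$. For $i\in T$ put

$$
P^i_l=1\ \ (l\in T\setminus\{i\}),\qquad P^i_{\hat F}=\tfrac14\ \ (|F|=2),\qquad P^i_{\hat F}=\tfrac35\ \ (|F|=3),
$$

with all other coordinates zero.

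Let $Z$ be the compact set of triples $(\theta,u,z)$ with $\theta,u\ge0$, $\sum\theta_a+\sum u_i=1$, $z\in\Sigma$, $(u,y(\theta,u))\in K_L$, and $u_jz_j=0$ for $j=1,2,3$. We claim that on $Z$

$$
\sum_a\theta_a\big(\|z-z^a\|-\delta\big)^+>0 .\tag{6}
$$

Suppose not, so that $\|z-z^a\|\le\delta$ whenever $\theta_a>0$. Put $J=\operatorname{supp}u$ and $\Theta=\sum\theta_a$.

- If $J=\emptyset$, then $y\in\Omega$.
- If $J=\{i\}$, then $y_i=0$ gives $\Theta=0$, so $y=u_iP^i$.
- If $|J|\ge2$, then $y_i=0$ for $i\in J$ gives $u_i=\Theta/(|J|-1)$. Rescale so that $\Theta=1$. Then $\sum u_i$ equals $2$ if $|J|=2$ and $3/2$ if $|J|=3$. Hence $y_l>0$ on $T\setminus J$. If $F\supsetneq J$, then $|J|=2$, $|F|=3$ and $y_{\hat F}\ge-1+6/5>0$. If $J\in\mathcal F$, then $y_{\hat J}\le-1+1/20+9/10<0$.

In every case $(u,y)$ is exceptional, contrary to $(u,y)\in K_L$. This proves (6). By compactness, its left side is at least some $\kappa>0$ on $Z$.

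By the Weierstrass theorem, choose polynomials $\psi_a$ that differ on $\Sigma$ by at most $1/2$ from

$$
1-\tfrac2\kappa\big(\|z-z^a\|-\delta\big)^+ .
$$

Multiply their terms by powers of $z_1+z_2+z_3$ to make them homogeneous of a common positive degree. Put $\varphi_a(w)=\psi_a(w_1^2,w_2^2,w_3^2)$.

At each $z\in\Sigma$ some $\psi_a$ is at least $1/2$, which gives (a). On $Z$ we have $\sum\theta_a\psi_a(z)+\sum u_i\le3/2-2<0$, which gives (b). Now apply Lemma 4.1. ∎

## 5 Enhanced Stationarity and Weak Constraint Qualifications

We now show that an arbitrary counterexample must contain a topological structure. Throughout this section, $K$ is a sign rule and $x^*=0$ is a local minimizer with **no enhanced multiplier in $K$**.

For small $t>0$, let $(v_\nu)$ be the list consisting of

$$
f-f(0)+t,\quad g_i,\quad \pm h_j\quad\text{(the ordinary functions)},\qquad\text{and}\qquad \pm H_l,\quad G_l .
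$$

Put $a_\nu=\nabla v_\nu(0)$ and $\varepsilon=\max_\nu\max_{\|x\|\le\sqrt t}\|\nabla v_\nu(x)-a_\nu\|$. Then $\varepsilon\to0$ as $t\to0$. Fix $c>0$ such that any convex hull of some of the $a_\nu$ either contains $0$ or has distance at least $2c$ from it.

A *system* $S$ is a sublist containing all ordinary functions. Its residual is

$$
\rho_S(x)=\max\{0,\ v_\nu(x):\nu\in S\}.
$$

A *circuit* is a vector $m\ge0$ of minimal support with $\sum m_\nu=1$ and $\sum m_\nu a_\nu=0$. There are finitely many circuits, and they do not depend on $t$.

A circuit is *active* at $x$ for $S$ if its support lies in $S$ and $v_\nu(x)=\rho_S(x)>0$ on its support. An active circuit cannot involve both a function and its negative. We can therefore read it as a nonzero vector $(\alpha,\lambda,\mu,u,y)$ with

$$
m\cdot v=\alpha\,(f-f(0)+t)+\mathcal L .
$$

A point $x$ is *$S$-terminal* if $\rho_S(x)=0$ or some circuit is active at $x$ for $S$.

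All points considered below have norm $O(t)$, and all assertions are for sufficiently small $t$. The constants in $O(\cdot)$ depend on the program, but not on $t$ or on the points chosen.

**Lemma 5.1.**

*(i) (Descent.) For each $x$ there is an $S$-terminal $z$ with $c\|z-x\|\le\rho_S(x)-\rho_S(z)$.*

*(ii) For every circuit, $m\cdot v$ is $\varepsilon$-Lipschitz. If $z$ is $S$-terminal, then $\rho_S(x)\ge\rho_S(z)-\varepsilon\|x-z\|$ for every $x$.*

*(iii) No active circuit has $(u,y)\in K$.*

*(iv) (Subdivision.) Assign $S$-terminal points to the vertices of a triangulated segment or disk. The assignment extends to a subdivision so that all points are $S$-terminal and neighbouring points are arbitrarily close. If the points of an original simplex have diameter $\Delta$, the points inserted in it lie within $4\Delta$ of each of them.*

*Proof.* (i) We use the usual Ekeland-type argument. Let $z$ minimize $\rho_S(z)+c\|z-x\|$. Comparison with $z=x$ gives the inequality. If $z$ were not terminal, the vectors $a_\nu$ attaining the maximum would have a convex hull that misses $0$. Some unit vector $\zeta$ would then satisfy $a_\nu\cdot\zeta\le-2c$ for all of them. Since $\varepsilon<c$, moving along $\zeta$ would decrease the minimized function.

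(ii) The first claim follows from $\sum m_\nu a_\nu=0$. The second is trivial if $\rho_S(z)=0$. Otherwise, a circuit active at $z$ satisfies $m\cdot v\le\rho_S$, with equality at $z$.

(iii) If this fails, one circuit in $K$ is active at points $x^k=O(t_k)$ with $t_k\to0$. We show that it is an enhanced multiplier.

Suppose $\alpha=0$. Then (ii) gives $\rho_S(x^k)=m\cdot v(x^k)=o(t_k)$. Since $f-f(0)+t_k\le\rho_S$, we get $f(x^k)<f(0)$ for large $k$. Activity gives (2).

Suppose $\alpha>0$. By minimality, the other gradients in the support are linearly independent. If there are none, the multiplier is enhanced by definition. Otherwise choose $\zeta$ with $a_\nu\cdot\zeta=1$ for all of them. Then $\nabla f(0)\cdot\zeta<0$, and the sequence $\zeta/k$ has the required properties for large $k$.

(iv) The idea is that of Michael's paraconvex sets [15]. Let $z,z'$ be terminal, with $\|z-z'\|=\Delta$ and $\rho_S(z)\ge\rho_S(z')$. Each $v_\nu$ is an affine function plus an $\varepsilon$-Lipschitz function. Hence the midpoint $\bar z$ satisfies $\rho_S(\bar z)\le\rho_S(z)+\varepsilon\Delta/2$.

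Descend from $\bar z$ to a terminal point $z''$, and put $r=\|z''-\bar z\|$. By (i) and (ii),

$$
cr\le\rho_S(\bar z)-\rho_S(z'')\le\varepsilon\Delta+\varepsilon r .
$$

Thus $r\le\Delta/8$ once $\varepsilon\le c/9$.

Insert such a point in every edge, and split each triangle into four. Each new edge has length at most $3/4$ of the diameter of its parent simplex. Iterating makes the edges arbitrarily short, and summing a geometric series gives the bound $4\Delta$. ∎

**Theorem 5.1 (One or two biactive constraints).** *For $q=1$ and $q=2$, every valid sign rule is enhanceable.*

*Proof.* First let $q=2$. The letters $+,-,*$ stand for the vectors $(u_i,y_i)=(0,1),(0,-1),(1,0)$. They also stand for the corresponding inequalities $H_i\ge0$, $H_i\le0$, $G_i\le0$. A two-letter word thus names both a vector of $M_2$ and a pair of inequalities.

**Step I.** A valid $K$ meets each of the following nine sets:

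$$
\begin{gathered}
\{{+}{+}\},\quad\{{-}{+},\,{*}{+}\},\quad\{{+}{-},\,{+}{*}\},\quad\{{-}{+},\,{*}{-},\,{*}{*}\},\quad\{{+}{-},\,{-}{*},\,{*}{*}\},\\
\{{-}{-},\,{*}{+},\,{-}{*}\},\quad\{{-}{-},\,{*}{-},\,{+}{*}\},\quad\{{-}{-},\,{*}{-},\,{-}{*},\,{*}{*}\},\quad\{{-}{-},\,{*}{+},\,{+}{*},\,{*}{*}\}.
\end{gathered}
$$

Given one of these sets $B$, minimize $-s$ in the variables $(s,G,H)$, subject to the vanishing constraints and

$$
s+y^b\cdot H-u^b\cdot G\le0\qquad(b\in B).
$$

For every $J\subset\{1,2\}$, some $b\in B$ has $\operatorname{supp}u^b\subset J$ and $y^b_i\ge0$ for $i\in J$. Taking $J=\{i:H_i>0\}$ shows that every feasible point has $s\le0$. So the origin is a minimizer.

The $(u,y)$-parts of its multipliers are the nontrivial nonnegative combinations of $B$ that lie in $M_2$. By inspection, a combination of two or more words has some $u_iy_i\ne0$. The only exception is in the last set, where it may have the sign class ${*}{*}$. So every multiplier has the sign class of a word of $B$, and $K$ meets $B$.

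**Step II.** Suppose a local minimizer has no enhanced multiplier in $K$. Let $X$ be the compact set of points with $\|x\|\le\sqrt t$ at which the ordinary functions are nonpositive. The map

$$
\Phi=\big(\min\{H_1,G_1^+\},\ \min\{H_2,G_2^+\}\big)
$$

has no zero on $X$, since a zero would be a better feasible point. The inequality $+$ at index $i$ implies $\Phi_i\ge0$, while $-$ and $*$ imply $\Phi_i\le0$.

Take a word in $K$, and add some or all of its inequalities to the ordinary functions. Since $K$ is closed, Lemma 5.1(iii) shows that this system has no active circuit. Its terminal points are therefore its solutions. By descent from the origin, fix for each word of $K$ a point of $X$ satisfying both of its inequalities.

Form a bipartite graph whose vertices are the indexed letters, such as $+_1$ or $*_2$, that occur in words of $K$. Join a letter of index 1 to a letter of index 2 if one of the fixed points satisfies both inequalities. Every word of $K$ is an edge. We claim that **no cycle contains the edge ${+}{+}$**.

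Given such a cycle, choose a fixed point for each edge. By Lemma 5.1(iv), join consecutive points by a fine chain in $X$ that satisfies the inequality of their common vertex. Under $\Phi$, each chain stays in the corresponding half-plane. Replacing $*$ by $-$ turns the cycle into a closed walk around the four half-planes that uses the positive quadrant exactly once. So the image polygon has winding number $\pm1$ about $0$.

By Lemma 5.1(iv) again, a refinement of the closed chain bounds an arbitrarily fine triangulated disk with vertices in $X$. On $X$, the map $\Phi$ is uniformly continuous and bounded away from $0$. So the winding number is $0$, a contradiction.

**Step III.** We use Step I to find such a cycle. If $K$ contains a product $\{+,\sigma\}\times\{+,\tau\}$ with $\sigma,\tau\in\{-,*\}$, that product is one. Assume it contains none. Up to exchanging the two indices, there are three cases.

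*Both ${-}{+}$ and ${+}{-}$ lie in $K$.* Then ${-}{-}\notin K$. Also, $K$ contains at most one of ${*}{+},{*}{-}$ and at most one of ${+}{*},{-}{*}$. By the sixth and seventh sets, it contains either ${*}{+}$ and ${+}{*}$, or ${*}{-}$ and ${-}{*}$. The last two sets then give ${*}{*}\in K$. The first alternative yields a product. The second yields the cycle $+_1,\,+_2,\,-_1,\,*_2,\,*_1,\,-_2$.

*Only ${-}{+}$ lies in $K$.* We obtain in turn ${+}{*}\in K$, ${-}{*}\notin K$, ${*}{*}\in K$, ${*}{+}\notin K$ and ${-}{-}\in K$. This gives the path $*_1,\,*_2,\,+_1,\,+_2,\,-_1,\,-_2$.

*Neither lies in $K$.* Then ${*}{+},{+}{*}\in K$, so ${*}{*}\notin K$, and hence ${*}{-},{-}{*}\in K$. This gives the path $-_1,\,*_2,\,+_1,\,+_2,\,*_1,\,-_2$.

In the last two cases, the fixed point of the first edge satisfies $H_2\ge0$ or $H_2\le0$. So the first vertex is joined to $+_2$ or to $-_2$, which closes a cycle through ${+}{+}$. This settles $q=2$.

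For $q=1$, extend a valid $K$ by the condition $u_2=0$, with $y_2$ free. The extension is valid, as one sees by restricting a program to $H_2=0$. Hence it is enhanceable. Apply it to a program with $q=1$ after adding two new variables $G_2,H_2$ and their vanishing constraint. The multipliers of the new pair are zero, so the result follows. ∎

**Theorem 5.2 (A topological criterion).** *For the valid rule $K_L$, the following are equivalent.*

*(a) $K_L$ is enhanceable.*

*(b) $K_L$-quasinormality is a constraint qualification.*

*(c) $K_L$-pseudonormality is a constraint qualification.*

*(d) $\Gamma$ is not contractible in $L$.*

*Proof.* By (3) and Theorem 4.2, only (d) ⇒ (a) remains. Suppose a local minimizer has no enhanced multiplier in $K_L$. We construct a contraction of $\Gamma$.

For $J\in\mathcal J$, let $S_J$ consist of the ordinary functions, all $\pm H_l$, and the $G_i$ with $i\in J$. Write $\rho_J$ for its residual, so that $\rho_{J'}\le\rho_J$ when $J'\subset J$. By local minimality,

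$$
\delta:=\min_{\|x\|\le\sqrt t}\rho_\emptyset(x)>0 .
$$

By Lemma 5.1(iii), every active circuit with $(u,y)\in M_q$ and $\operatorname{supp}u\in\mathcal J$ is exceptional.

Let $S_J'$ be $S_J$ with the functions $\pm H_i$, $i\in J$, removed. A circuit active for $S'_J$ has $\operatorname{supp}u\subset J$ and $y_i=0$ for $i\in J$, so it is exceptional. Exceptional vectors have $y_l\ne0$ on $T\setminus\operatorname{supp}u$. Such a circuit therefore has $\operatorname{supp}u=J$.

**Step I.** *For each $J\in\mathcal J$ and each $x$, some circuit $m^J$ is active for $S'_J$ at a point within $O(\rho_J(x))$ of $x$.*

We use induction on $|J|$. For $J=\emptyset$, this is descent together with $\delta>0$.

Let $J\ne\emptyset$. After a first descent we may assume that $x$ is $S_J$-terminal. Put $\rho=\rho_J(x)$, and descend from $x$ for $S_J'$ to a point $z$. We are done unless $\rho_{S'_J}(z)=0$, so suppose this holds.

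For $J'\subsetneq J$, the function $m^{J'}\cdot v$ is positive at a point within $O(\rho)$ of $z$. By Lemma 5.1(ii), it is at least $-O(\varepsilon\rho)$ at $z$. The ordinary functions and the $G_i$ with $i\in J$ are nonpositive at $z$. Hence

$$
y^{J'}\cdot H(z)\le O(\varepsilon\rho).\tag{7}
$$

Here $H_l(z)=0$ for $l\notin J$. If $|J|\ge2$, then (7) with $J'=J\setminus\{i\}$ gives $H_i(z)\le O(\varepsilon\rho)$ for each $i\in J$. If $J=\{i\}$, then $H_i(z)<0$, since otherwise $z$ would be a better feasible point.

Now use (7) with $J'=\emptyset$, whose coefficients on $J$ are all negative. Together with the upper bounds, it gives $\|H(z)\|=O(\varepsilon\rho)$. Thus $\rho_J(z)=O(\varepsilon\rho)$. But Lemma 5.1(ii) gives $\rho_J(z)\ge(1-\varepsilon/c)\rho$, a contradiction.

**Step II.** *Let $F\in\mathcal F$ and let $x$ be $S_F$-terminal. If a circuit $m$ is active for $S_\emptyset$ at a point within $O(\rho_F(x))$ of $x$, then it has $y_e<0$ for all $e\in E\setminus E_F$.*

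Suppose not. Since $y\in\Omega$, we have $y_{\hat F}>0$. Put $\rho=\rho_F(x)$. Remove the function $+H_{\hat F}$ from $S'_F$, keeping $-H_{\hat F}$, and descend from $x$ for this system to a point $z$.

A circuit active for this system would be exceptional with $\operatorname{supp}u=F$ and a nonnegative $\hat F$-coordinate. Definition 3.2 excludes this. So $z$ solves the system. In particular, $H(z)$ is supported on $F\cup\{\hat F\}$, and $H_{\hat F}(z)\ge0$.

As before, (7) holds for $m$ and for the circuits $m^{F\setminus\{i\}}$, $i\in F$, supplied by Step I. The latter have positive $y$-coordinates at $i$ and at $\hat F$, so $H_i(z)\le O(\varepsilon\rho)$ for $i\in F$. For $m$ the inequality reads

$$
y_{\hat F}H_{\hat F}(z)-\sum_{i\in F}|y_i|\,H_i(z)\le O(\varepsilon\rho).
$$

Hence $\|H(z)\|=O(\varepsilon\rho)$ and $\rho_F(z)=O(\varepsilon\rho)$. This contradicts Lemma 5.1(ii) again.

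**Step III.** For each pair $\{i,j\}\subset\{1,2,3\}$, descend from the origin to an $S_{\{0,i,j\}}$-terminal point $x_{ij}$. From $x_{ij}$, descend to an $S_{\{0,i\}}$-terminal point and, separately, to an $S_{\{0,j\}}$-terminal point.

Each $i$ now has two $S_{\{0,i\}}$-terminal points. By Lemma 5.1(iv), join them by a chain of such points with steps at most $\delta$. From every point of these three chains, descend to an $S_\emptyset$-terminal point.

The resulting points form a closed polygon with three *sides*, joined by three *links*.

- An edge of side $i$ comes from consecutive chain points $x,x'$. Since $\|x-x'\|\le\delta\le\rho_{\{0,i\}}(x)$, both of its ends lie within $O(\rho_{\{0,i\}}(x))$ of $x$.
- Both ends of the link between sides $i$ and $j$ lie within $O(\rho_{\{0,i,j\}}(x_{ij}))$ of $x_{ij}$.

Triangulate the polygon as a fan and apply Lemma 5.1(iv) for $S_\emptyset$. Subdivide until every $H_l$ changes by less than $\delta$ between neighbours. The points inserted in boundary edges still satisfy the two estimates above.

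At each vertex $z$ choose an active circuit. Its $y$-part lies in $\Omega$. Label $z$ by some $e\in E$ with $y_e>0$, so that $H_e(z)=-\rho_\emptyset(z)\le-\delta$.

At a neighbour $z'$ we still have $H_e(z')<0$. The circuit chosen at $z'$ therefore has $y'_e\ge0$. Thus the labels of any small triangle lie in a single set $\{e:y'_e\ge0\}$, which is a simplex of $L$. The labelling is a simplicial map from a disk to $L$.

By Step II, the labels on side $i$ lie in $E_i$. The labels on the link between sides $i$ and $j$ all equal the single vertex of $E_i\cap E_j$. Since $L_i$ is a full arc, side $i$ maps to a path in $L_i$ from one endpoint to the other. The boundary of the disk therefore maps to a loop homotopic to $\Gamma$. Hence $\Gamma$ is contractible. ∎

**Corollary 5.1 (Undecidability).** *Let the input be $q$ together with a sign rule $K\subset M_q$, given by its finite list of sign classes and promised to be valid. No algorithm decides any of the following:*

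- *whether $K$ is enhanceable;*
- *whether $K$-quasinormality is a constraint qualification;*
- *whether $K$-pseudonormality is a constraint qualification.*

*Moreover, the set of enhanceable rules is not recursively enumerable.*

*Proof.* By the Novikov–Boone theorem [7, 16], some finitely presented group has an undecidable word problem. Triangulate its presentation complex. A given word determines a closed edge path. Attach a triangulated annulus along this path, and let $\Gamma$ be the free boundary circle, divided into three arcs. After a barycentric subdivision the arcs are full. Call the resulting complex $L$.

The cycle $\Gamma$ is contractible exactly when the word is trivial. The rule $K_L$ is computable from $(L,\Gamma)$ and is valid by Theorem 3.2. Theorem 5.2 now gives the three undecidability statements.

The trivial words are recursively enumerable, so the nontrivial words are not. This gives the last assertion. ∎

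**Corollary 5.2.** *Every non-enhanceable rule $K_L$ has a polynomial counterexample. However, no computable function of $q$ bounds the size of a smallest one, where size is the sum of the degree, the number of variables and the number of constraints.*

*Proof.* Existence follows from Theorems 5.2 and 4.2. For a fixed size, consider the statement that some polynomial MPVC has a local minimizer at the origin, with $q$ biactive constraints and no enhanced multiplier in $K_L$. This is a first-order sentence over the real field, and such sentences are decidable by Tarski's theorem [17]. A computable bound on the size would therefore contradict Corollary 5.1. ∎

## 6 Concluding Remarks

The ordinary and the enhanced Fritz John theorems of [13] admit the same closed sign refinements when there are one or two biactive constraints, and different ones for every larger number. For unbounded $q$, no algorithm can list exactly the true sign refinements of the enhanced theorem. The same obstruction limits how far generalized quasinormality can be weakened by testing fewer sign patterns.

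The rules $\Pi_q$ and $K_L$ couple different biactive indices. They are built as obstructions, and we do not propose them for computation. We have not classified the enhanceable rules for any fixed $q\ge3$. Nor have we settled whether validity in the ordinary form is itself decidable.
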